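# Pulsed Alternating Direction Method: A Near-Optimal Rate at Every Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternating direction method (ADM) converges at the rate $O(1/t)$ after averaging, but its own iterates can be as slow as $1/\sqrt t$. In this paper, we show that the penalty parameter alone can nearly close this gap at all iterations simultaneously. We introduce an explicit penalty sequence that repeatedly rises and falls, and that depends on neither the problem nor the horizon. If the second block is Lipschitz, every iterate of the otherwise unmodified ADM has constraint violation $O(1/t)$ and objective error $O(\sqrt{\log t}\,\log\log t/t)$. A single rise and fall of length $T$ brings both the primal and the dual residual to the optimal order $1/T$, and this result extends to problems with a bounded feasible set. The proofs rest on an approximate conservation law for the residuals. We also show that no monotone penalty sequence improves on $t^{-3/4}$ at every iteration.

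## 1. Introduction

The alternating direction method (ADM) (Gabay & Mercier, 1976; Boyd et al., 2011) is a standard tool for problems of the form

$$\min_{x,z}\ f(x)+g(z)\quad\text{s.t.}\quad Ax+Bz=c, \tag{1}$$

where $f$ and $g$ are closed proper convex functions. The average of its first $t$ iterates converges at the rate $O(1/t)$ (He & Yuan, 2012; Wang & Banerjee, 2012).

Wang & Banerjee (2012) also proposed to judge ADM as an online algorithm, which is charged for every iterate and whose penalty may change with time. In the batch setting, they bounded the sum of the signed objective gaps and the sum of the squared residuals by constants. These bounds allow an individual iterate to have an error of order $1/\sqrt t$, and that order is tight (Davis & Yin, 2016).

Averaging is only a partial remedy. It loses the sparsity or low rank of the iterates, and the Karush–Kuhn–Tucker (KKT) residual of the average can still be of order $1/\sqrt t$ (Chen et al., 2026). Faster iterates have been obtained by adding extrapolation or anchoring to the method (Li & Lin, 2019; Kim, 2021; Tran-Dinh & Luo, 2021; Sabach & Teboulle, 2022).

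In this paper, we ask whether the penalty alone can make *every* iterate of ADM about as good as the average. We show that it can when $g$ is Lipschitz, with no smoothness or strong convexity. The penalty follows *pulses*, in which it climbs to a large value and then returns. The worst-case rates, for a fixed initial penalty, are as follows.

| Penalty | Objective error at every $t$ | Both residuals at a prescribed $T$ |
|---|---|---|
| Constant | $\Theta(t^{-1/2})$ | $\Theta(T^{-1/2})$ |
| Monotone (Theorem 6) | no better than $t^{-3/4}$ | $\Omega(T^{-1/2})$ |
| Pulsed (Theorems 3 and 5) | $O(\sqrt{\log t}\,\log\log t/t)$ | $O(1/T)$ |
| Arbitrary (Theorem 6) | $\Omega(1/t)$ | $\Omega(1/T)$ |

The updates and the memory of ADM are unchanged. The usual stopping test is met after $O(1/\epsilon)$ iterations instead of $O(1/\epsilon^2)$. The results also hold for linearized ADM and the primal-dual method of Chambolle & Pock (2011).

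Section 2 analyzes ADM with a varying penalty. Section 3 introduces pulsed ADM, and Section 4 gives its rates. Section 5 presents lower bounds, Section 6 discusses related work, and Section 7 concludes. All proofs are in the appendices.

## 2. Analysis for ADM with a Varying Penalty

Given $z_0,y_0$ and penalties $\rho_t>0$, iteration $t\ge1$ of ADM is

$$x_t\in\operatorname*{argmin}_x\ f(x)+\langle y_{t-1},Ax\rangle+\tfrac{\rho_t}{2}\|Ax+Bz_{t-1}-c\|^2,$$
$$z_t\in\operatorname*{argmin}_z\ g(z)+\langle y_{t-1},Bz\rangle+\tfrac{\rho_t}{2}\|Ax_t+Bz-c\|^2, \tag{2}$$
$$y_t=y_{t-1}+\rho_t(Ax_t+Bz_t-c).$$

We assume that the minima are attained and that (1) has a KKT point $(x_*,z_*,y_*)$. Norms are Euclidean, and $\lesssim$ hides only absolute constants. Write $a_t=Ax_t$, $b_t=c-Bz_t$ and

$$r_t=a_t-b_t=\frac{y_t-y_{t-1}}{\rho_t},\qquad s_t=b_t-b_{t-1},\qquad p_t=y_t+\rho_ts_t. \tag{3}$$

The optimality conditions for (2) are $-A^Tp_t\in\partial f(x_t)$ and $-B^Ty_t\in\partial g(z_t)$. The KKT conditions therefore hold up to $r_t$ and $\rho_tA^Ts_t$. We call $\|r_t\|$ the primal residual and $\rho_t\|s_t\|$ the dual residual. The objective gap is

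$$h_t=f(x_t)+g(z_t)-\mathrm{OPT},\qquad \mathrm{OPT}=f(x_*)+g(z_*).$$

Each of our bounds concerns finitely many iterations. Let $t$ range over these and the symbol $*$, with $p_*=y_*$, and define

$$\phi(a)=\max_t\{f(x_t)-\langle p_t,a-a_t\rangle\}-\mathrm{OPT},\qquad \psi(b)=\max_t\{g(z_t)+\langle y_t,b-b_t\rangle\}. \tag{4}$$

By the subgradient inequalities, the $t$-th pieces attain the maxima at $a_t$ and $b_t$. Thus $\phi$ and $\psi$ are finite convex functions with

$$-p_t\in\partial\phi(a_t),\qquad y_t\in\partial\psi(b_t),\qquad h_t=\phi(a_t)+\psi(b_t). \tag{5}$$

The function $F=\phi+\psi$ is nonnegative and vanishes at $b_*=a_*$.

### 2.1. Bounds for the Residuals

The following theorem relates a weighted residual to a value of Lagrangian type:

$$K_t=\rho_t\big(\|r_t\|^2+\|s_t\|^2\big),\qquad V_t=h_t+\langle p_t,r_t\rangle+\rho_t\|s_t\|^2 .$$

**Theorem 1** *Let $\kappa_t=\rho_{t-1}/\rho_t$ and $\gamma_t=1-\kappa_t$. For any penalties and any $t\ge2$,*

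$$\|r_t\|^2+\|s_t\|^2\le\|r_{t-1}\|^2+\kappa_t^2\|s_{t-1}\|^2, \tag{6}$$
$$K_t\le\Big(1+\frac{\gamma_t^2}{4\kappa_t}\Big)K_{t-1}+\gamma_t(V_t-V_{t-1}). \tag{7}$$

For a constant penalty, (6) is the known monotonicity of the residuals (He & Yuan, 2015). By itself it allows $K_t$ to double whenever the penalty is doubled or halved. Inequality (7) shows that a slow change costs much less. The multiplicative loss is of second order in $\gamma_t$, and the first-order term telescopes as long as $\gamma_t$ is constant.

### 2.2. Bounds for the Objective

We use the following assumption.

**(L)** $\|b_0-b_*\|\le D$, $\|y_0\|\le G$, and $\|y\|\le G$ whenever $-B^Ty\in\partial g(z)$ for some $z$.

The last condition holds if $B=\pm I$ and $g$ is $G$-Lipschitz. Nothing further is required of $f$ or $A$. Under (L), $y_*$ and all $y_t$ have norm at most $G$, so $\psi$ is $G$-Lipschitz.

To control $V_t$, we use the Moreau envelope

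$$M_\lambda(b)=\min_u\Big\{F(u)+\frac{\|u-b\|^2}{2\lambda}\Big\},$$

which is nonnegative and nonincreasing in $\lambda$. A sequence is *unimodal* if it is first nondecreasing and then nonincreasing, where either part may be empty.

**Theorem 2** *Let (L) hold and $1\le i\le i'$. Suppose that $\rho_{i+1},\dots,\rho_{i'}$ is unimodal and bounded below by $\varrho>0$, and let $S=\sum_{t=i+1}^{i'}1/\rho_t$.*

*(a) If $\lambda\ge1/\varrho$, then*
$$M_\lambda(b_{i'})\le M_{\lambda+S}(b_i)+\frac{10G^2}{\varrho^2\lambda}.$$

*(b) If $0<\lambda\le\mu$ and $S\le16\mu$, then*
$$M_\mu(b_i)-M_\lambda(b_{i'})\lesssim M_{\mu/2}(b_i)-M_\mu(b_i)+\frac{G^2}{\varrho^2\mu}.$$

*(c) For all $t\ge1$ and $\ell\ge1$,*
$$|V_t-M_{\ell/\rho_t}(b_t)|\le2\ell K_t+\frac{G^2}{\rho_t\ell}.$$

Part (a) says that the envelope decreases, up to an error that does not grow with the number of iterations. Part (b) limits how much further it can decrease. Part (c) transfers both bounds to $V_t$.

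## 3. Pulsed ADM

Fix a *base* $\bar\rho>0$ and an integer *size* $n\ge2$. Let

$$J=\lceil3\log_2n\rceil,\qquad n_j=\lceil n/j^2\rceil\quad(j=1,\dots,J).$$

A *pulse* consists of the following iterations of (2).

1. Run one iteration with penalty $\bar\rho$.
2. For stages $j=1,\dots,J$, run $n_j$ iterations, multiplying the penalty by $2^{1/n_j}$ before each.
3. For stages $j=J,\dots,1$, run $n_j$ iterations, dividing the penalty by $2^{1/n_j}$ before each.

A pulse has between $2n$ and $9n$ iterations. It peaks at $2^J\bar\rho\ge n^3\bar\rho$ and ends at $\bar\rho$.

The idea is as follows. On its slowest instances, ADM behaves like a lightly damped oscillator with position $b_t$, momentum $y_t$ and mass $\rho_t$. A larger mass makes the momentum swing more widely. Since $y_t$ cannot leave a ball of radius $G$, a very large penalty forces $K_t$ to be small. Theorem 1 then keeps $K_t$ small while the penalty returns to values at which the objective can improve. Stages of equal length would cost a logarithmic factor in this argument. The higher stages can be shorter because $V_t$ changes very little near the peak.

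Assumption (L) covers the lasso, the generalized and group lasso, total variation and robust PCA, with a norm as the second block.

It also covers the variant that adds $\frac{\rho_t}{2}\|x-x_{t-1}\|_Q^2$ to the $x$-update, for a fixed $Q\succeq0$. To see this, append to (1) the constraint $Q^{1/2}x=z'$, where $z'$ has no cost. Start from $z_0'=Q^{1/2}x_0$ and a zero multiplier for the new constraint. That multiplier stays zero and $z_t'=Q^{1/2}x_t$, so (2) for the larger problem is exactly the variant. All results under (L) apply, with $D^2$ increased by $\|x_0-x_*\|_Q^2$ and $\|s_t\|^2$ by $\|x_t-x_{t-1}\|_Q^2$.

The choice $Q=\|A\|^2I-A^TA$ gives linearized ADM. For $B=-I$ and $c=0$, it is the Chambolle–Pock method with dual step $\rho_t$, primal step $1/(\rho_t\|A\|^2)$ and dual extrapolation factor $\rho_t/\rho_{t-1}$.

## 4. Rate of Convergence of Pulsed ADM

Throughout this section, $\rho>0$ is arbitrary and $E=\rho D^2+G^2/\rho$.

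### 4.1. One Pulse

**Theorem 3** *Let (L) hold, and run one pulse with base $\rho$ and length $T$. For every $t$ with $T/2<t\le T$,*

$$|h_t|+G\|r_t\|\lesssim\frac ET,\qquad K_t\lesssim\frac E{T^2}. \tag{8}$$

*In particular, for $\rho=G/D$,*

$$|h_T|\lesssim\frac{GD}T,\qquad\|r_T\|\lesssim\frac DT,\qquad\rho_T\|s_T\|\lesssim\frac GT .$$

Thus ADM reaches an $\epsilon$-KKT point in $O(1/\epsilon)$ iterations. For a bounded feasible set, the pulse is turned upside down.

**Theorem 4** *In place of (L), assume that $y_0=0$, $\|y_*\|\le G$, and $\|B(z-z_*)\|\le D$ for all $z\in\operatorname{dom}g\cup\{z_0\}$. If $1/\rho_1,\dots,1/\rho_T$ are the penalties of a pulse with base $1/\rho$, then (8) holds at $t=T$.*

Examples are linear programs with box constraints and semidefinite programs with a trace bound. There $f$ contains the cost and the linear equations, and $g$ is the indicator of the compact set.

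### 4.2. Every Iteration

Our main result needs no horizon.

**Theorem 5** *Let (L) hold. Run pulses $k=1,2,\dots$ consecutively, without resetting any variable. Let pulse $k$ have size $2^k$ and base $\bar\rho_k=\rho\Lambda_k$, where $\Lambda_k=\sqrt k\log_2(k+1)$. If iteration $t$ belongs to pulse $k$, then $k\le1+\log_2t$ and*

$$|h_t|\lesssim\frac{\Lambda_kE}{t},\qquad\|r_t\|+\|s_t\|\lesssim\frac{D+G/\rho}{t},\qquad\rho_t\|s_t\|\lesssim\sqrt{\frac{\rho_t}{\bar\rho_k}}\;\frac{\Lambda_k(\rho D+G)}{t}.$$

The method may be interrupted at any time, including the middle of a pulse. If $B=-I$, $c=0$ and $g$ is $G$-Lipschitz, then $(x_t,Ax_t)$ is feasible and its error is at most $h_t+G\|r_t\|$. Hence

$$f(x_t)+g(Ax_t)-\mathrm{OPT}=O\Big(\frac{\sqrt{\log t}\,\log\log t}{t}\Big).$$

The dual residual obeys the same rate whenever $\rho_t\le2\bar\rho_k$, which is a constant fraction of each pulse.

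Summing over $t$ gives regret bounds for a fixed problem. The feasible iterates have regret $(\log T)^{3/2+o(1)}$ at most, and the cumulative *unsquared* constraint violation is $O(\log T)$. The batch bounds of Wang & Banerjee (2012) give $O(\sqrt T)$ for both quantities.

## 5. Lower Bounds

In this section $A=I$, $B=-I$ and $c=0$. Let $\mathcal P$ be the class of problems and starting points with $g$ $G$-Lipschitz, $\|z_0-z_*\|\le D$ and $\|y_0\|\le G$. Define

$$\mathrm{err}_T=f(x_T)+g(x_T)-\mathrm{OPT},\qquad\mathrm{res}_T=G\|r_T\|+D\rho_T\|s_T\| .$$

**Theorem 6**

*(a) For each $T$, there is an instance in $\mathcal P$ on which all penalty sequences have*
$$\mathrm{err}_T\ge\frac{GD}{2(T+1)},\qquad\mathrm{res}_T\ge\frac{GD}{8(T+1)}.$$

*(b) Every infinite monotone penalty sequence satisfies*
$$\limsup_{T\to\infty}\ T^{3/4}\sup_{\mathcal P}\mathrm{err}_T>0.$$
*Moreover, with $\chi=\rho_1D/G$, every monotone sequence $\rho_1,\dots,\rho_T$ satisfies*
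$$\sup_{\mathcal P}\mathrm{res}_T\ge\min\{\chi,1/\chi\}\,\frac{GD}{2\sqrt T}.$$

*(c) For each $T$, there are indicators $f,g$ of subspaces of $\mathbb R^4$, and a starting point with $\|z_0-z_*\|=D$ and $\|y_0-y_*\|=G$, for which all penalty sequences have $\mathrm{res}_T\ge2GD/\sqrt{eT}$.*

By (a), Theorem 3 is optimal up to a constant, and the objective bound in Theorem 5 is optimal up to the factor $\Lambda_k$. By (b), these guarantees require a penalty that both rises and falls. By (c), some assumption like those of Theorems 3 and 4 is necessary. The instances in (a) and (c) do not depend on the penalties, so these two parts also cover adaptive rules.

## 6. Connections to Related Work

Variable penalties are usually analyzed as perturbations of a constant one, with summable changes (He et al., 2000; Lorenz & Tran-Dinh, 2019). Monotone schedules improve rates under strong convexity (Chambolle & Pock, 2011; Wang & Banerjee, 2012). Our penalties are unbounded and do not converge, and their variation is the source of the improvement.

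Step sizes alone can accelerate gradient descent (Altschuler & Parrilo, 2023). Kornowski & Shamir (2024) asked whether this is possible at every iteration, and Zhang et al. (2025) showed that it is, with a rate well short of that of momentum methods. For ADM, Theorem 5 attains the optimal exponent. Shugart & Altschuler (2025) use asymmetric and sometimes negative steps to make gradient descent-ascent converge on smooth problems. Our steps are positive and the problems are nonsmooth.

Several of our tools are known.

- Inequality (10) below is a form of the one-step bound of Wang & Banerjee (2012).
- The construction (4) is convex interpolation (Taylor et al., 2017).
- The moving comparator in Theorem 2(a) adapts the analysis of the subgradient method by Zamani & Glineur (2023).
- The recursion in Step 1 of Appendix C is the hole-filling argument of Widman (1971).
- The lifting in Section 3 and the self-duality used for Theorem 4 are standard for constant penalties (O'Connor & Vandenberghe, 2020; Yan & Yin, 2016).
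- The lower bounds use the usual chain construction (Woodworth & Srebro, 2016) and the two-line example (Davis & Yin, 2016).

The main new ingredients are the conservation law (7), which resembles an adiabatic invariant in mechanics, and its use across a pulse.

## 7. Conclusions

With a Lipschitz block, one explicit penalty sequence makes every iterate of ADM converge at nearly the optimal rate, and one pulse attains the optimal order for both residuals. Monotone penalties achieve neither. Our results concern a fixed objective and exact subproblems. We have not optimized the constants or tested the schedule numerically. Whether the factor $\Lambda_k$ can be removed remains open.

## A. Proof of Theorem 1

Drop the index $t$, and let a prime denote the index $t-1$. Put $\xi=r+s-r'-\kappa s'$. By (3),

$$p-p'=\rho(\xi+r'),\qquad a-a'=r+s-r'=\xi+\kappa s'.$$

Define

$$\alpha=h'-h-\langle p,a-a'\rangle+\langle y,s\rangle,\qquad\delta=-\langle p-p',a-a'\rangle+\rho\langle r,s\rangle .$$

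The subgradient inequalities at time $t$ give $\alpha\ge0$, and those at time $t-1$ give $\alpha\le\delta$. Expanding $\|r+s\|^2=\|\xi+r'+\kappa s'\|^2$ yields

$$\|r\|^2+\|s\|^2+\|\xi\|^2+2\delta/\rho=\|r'\|^2+\kappa^2\|s'\|^2,$$

which proves (6). Multiplying by $\rho$ and using $\rho'=\kappa\rho$, we get

$$K-K'=\gamma\rho\|r'\|^2-\gamma\rho'\|s'\|^2-\rho\|\xi\|^2-2\delta .$$

By the definition of $\alpha$,

$$(h+\langle p,r\rangle)-(h'+\langle p',r'\rangle)=\langle y-p,s\rangle+\langle p-p',r'\rangle-\alpha .$$

Hence $V-V'=\rho\langle\xi+r',r'\rangle-\rho'\|s'\|^2-\alpha$. Since $\gamma<1$ and $0\le\alpha\le\delta$,

$$K-K'-\gamma(V-V')=-\rho\|\xi\|^2-\gamma\rho\langle\xi,r'\rangle-2\delta+\gamma\alpha\le\frac{\gamma^2\rho}{4}\|r'\|^2\le\frac{\gamma^2}{4\kappa}K'.\qquad∎$$

## B. Proof of Theorem 2

Let $w_t=r_t+s_t=a_t-b_{t-1}$. For $t\ge2$, monotonicity of $\partial\psi$ gives $\langle r_t,s_t\rangle\ge0$, so $\|r_t\|\le\|w_t\|$. By (5), for all $u,v$,

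$$h_t-\phi(u)-\psi(v)\le\rho_t\langle s_t,u-a_t\rangle+\langle y_t,u-v-r_t\rangle . \tag{9}$$

Completing squares gives, for every $y$,

$$\begin{aligned}h_t+\langle y,r_t\rangle-\phi(u)-\psi(v)\le{}&\frac{\rho_t}2\big(\|b_{t-1}-u\|^2-\|b_t-u\|^2-\|w_t\|^2\big)\\&+\frac{\|y_{t-1}-y\|^2-\|y_t-y\|^2}{2\rho_t}+\langle y_t,u-v\rangle .\end{aligned} \tag{10}$$

On an interval with unimodal penalties bounded below by $\varrho$, the first value of $\rho_t^{-2}$ and its total increase are each at most $\varrho^{-2}$. For $\|y\|\le G$, summation by parts over such an interval gives

$$\sum_t\frac{\|y_{t-1}-y\|^2-\|y_t-y\|^2}{\rho_t^2}\le\frac{8G^2}{\varrho^2}. \tag{11}$$

**Part (a).** Define

$$\lambda_t=\lambda+\sum_{k=t+1}^{i'}\frac1{\rho_k},\qquad m_t=\frac1{\rho_t\lambda_{t-1}},\qquad\tau_t=\frac{m_t}{\rho_t}.$$

Then $m_t\le1/2$ and $1-m_t=\lambda_t/\lambda_{t-1}$. Let $u_i$ attain $M_{\lambda+S}(b_i)$, and set $u_t=(1-m_t)u_{t-1}+m_ta_t$ for $i<t\le i'$. Consider

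$$P_t(\tau)=\phi(u_t)+\psi(u_t-\tau y_t)+\frac{\|b_t-u_t\|^2}{2\lambda_t}+\frac\tau2\|y_t\|^2 .$$

This function is $\frac32G^2$-Lipschitz in $\tau$. Also $P_i(0)=M_{\lambda+S}(b_i)$ and $P_{i'}(0)\ge M_\lambda(b_{i'})$.

Let $v=u_{t-1}-\tau_ty_{t-1}$. By (3),

$$(1-m_t)v+m_tb_t=u_t-\tau_ty_t+m_t\tau_ty_{t-1}.$$

Convexity and the Lipschitz bound on $\psi$ give

$$\phi(u_t)+\psi(u_t-\tau_ty_t)\le(1-m_t)\big(\phi(u_{t-1})+\psi(v)\big)+m_th_t+m_t\tau_tG^2 .$$

Since $b_t-u_t=(1-m_t)(b_t-u_{t-1})-m_tr_t$ and $m_t\le1-m_t$, convexity of the squared norm gives

$$\frac{\|b_t-u_t\|^2}{2\lambda_t}\le\frac{\|b_t-u_{t-1}\|^2+\|w_t\|^2}{2\lambda_{t-1}} .$$

Add these two bounds to $m_t$ times (10), taken with $u=u_{t-1}$, this $v$, and $y=0$. The result is

$$P_t(\tau_t)\le P_{t-1}(\tau_t)+2m_t\tau_tG^2 .$$

We have

$$\sum_tm_t\tau_t\le\frac1{\varrho^2}\sum_t\frac{\lambda_{t-1}-\lambda_t}{\lambda_{t-1}^2}\le\frac1{\varrho^2\lambda}.$$

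In the product $\tau_t=\rho_t^{-2}\lambda_{t-1}^{-1}$, the first factor is at most $\varrho^{-2}$ and has total variation at most $2\varrho^{-2}$. The second is monotone and at most $1/\lambda$. So the sequence $0,\tau_{i+1},\dots,\tau_{i'},0$ has total variation at most $5/(\varrho^2\lambda)$. Summing over $t$ gives

$$P_{i'}(0)\le P_i(0)+\Big(2+\frac{15}2\Big)\frac{G^2}{\varrho^2\lambda},$$

which proves (a).

**Part (b).** Let $u$ attain $M_\mu(b_i)$, and let $\zeta=(b_i-u)/\mu\in\partial F(u)$. Then $M_\mu(b_i)=F(u)+\mu\|\zeta\|^2/2$. For all $b$ and $\nu>0$, the subgradient inequality gives

$$M_\nu(b)\ge F(u)+\langle\zeta,b-u\rangle-\frac\nu2\|\zeta\|^2 . \tag{12}$$

Taking $b=b_i$ and $\nu=\mu/2$ yields

$$\mu\|\zeta\|^2\le4\big(M_{\mu/2}(b_i)-M_\mu(b_i)\big). \tag{13}$$

Choose $q\in\partial\psi(u)$ with $\zeta-q\in\partial\phi(u)$. Then $\|q\|\le G$, and

$$h_t+\langle q,r_t\rangle-F(u)\ge\langle\zeta,a_t-u\rangle=\langle\zeta,b_{t-1}-u\rangle+\langle\zeta,w_t\rangle .$$

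Insert this into (10) with $v=u$ and $y=q$, and multiply by $2/\rho_t$. Use $-2\langle\zeta,w_t\rangle/\rho_t\le\|w_t\|^2+\|\zeta\|^2/\rho_t^2$, sum over $t$, and apply (11). For $Z=\max_{i\le t\le i'}\|b_t-u\|$ we obtain

$$Z^2\le(\mu^2+S^2)\|\zeta\|^2+2S\|\zeta\|Z+8G^2/\varrho^2 .$$

Thus $Z\lesssim\mu\|\zeta\|+G/\varrho$. By (12),

$$M_\mu(b_i)-M_\lambda(b_{i'})\le\mu\|\zeta\|^2+\|\zeta\|Z\lesssim\mu\|\zeta\|^2+\frac{G^2}{\varrho^2\mu},$$

and (13) proves (b).

**Part (c).** Let $\lambda=\ell/\rho_t$. By (9) with $v=u$,

$$h_t+\langle p_t,r_t\rangle\le F(u)+\rho_t\langle s_t,u-b_t\rangle\le F(u)+\frac{\|u-b_t\|^2}{2\lambda}+\frac\ell2K_t .$$

Minimizing over $u$ gives $V_t\le M_\lambda(b_t)+(\ell/2+1)K_t$. In the other direction, $\langle s_t,r_t\rangle+\|s_t\|^2\ge-\|r_t\|^2/4$ gives

$$V_t\ge h_t-G\|r_t\|-K_t/4 . \tag{14}$$

It remains to use

$$h_t\ge F(a_t)-G\|r_t\|,\qquad F(a_t)\ge M_\lambda(b_t)-\frac{K_t}{2\ell},\qquad2G\|r_t\|\le\ell K_t+\frac{G^2}{\rho_t\ell}.\qquad∎$$

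## C. Proofs of the Rates of Convergence

**Lemma 1** *Let (L) hold. Renumber the iterations of a pulse with base $\bar\rho$ and size $n$ as $0,\dots,2H$, where $H=\sum_jn_j$. Suppose that $\bar E\ge G^2/\bar\rho$ and that $\bar E\ge\bar\rho\|b_t-b_*\|^2$ for $-1\le t\le2H$. Then $K_0\lesssim\bar E$, and for $0\le t\le2H$,*

$$K_t\lesssim K_0+\bar E/n^2,\qquad|h_t|+G\|r_t\|\lesssim\bar E/n+nK_t .$$

*For $H\le t\le2H$, moreover, $K_t\lesssim\bar E/n^2$.*

*Proof.* Both $\|r_t\|$ and $\|s_t\|$ are at most $2\sqrt{\bar E/\bar\rho}$. Also $h_t\ge-G\|r_t\|$, since $F(a_t)\ge0$. Together with (9) at $u=v=b_*$, these facts give

$$K_t+|h_t|+G\|r_t\|\lesssim(\rho_t/\bar\rho)\bar E.$$

This proves $K_0\lesssim\bar E$, and it proves the lemma for $n$ below any absolute constant. We may therefore assume

$$n\ge8(J+1)^4/\varepsilon,$$

where $\varepsilon\le1/2$ is an absolute constant fixed in Step 2. The constants that appear before that choice do not depend on $\varepsilon$.

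Let $t_j=n_1+\dots+n_j$, with $t_0=0$. Say that $t$ has *level* $j$ if $2^j\bar\rho\le\rho_t<2^{j+1}\bar\rho$. Such a time lies in $[t_j,2H-t_j]$. Put

$$\mu_j=\frac{n}{2^jj^2\bar\rho}\qquad(1\le j\le J+1).$$

The sum of $1/\rho_t$ over $(t_{j-1},t_j]$ is at least $\mu_j$. Its sum over $(t_j,2H-t_j]$ is at most $8\sum_{k>j}\mu_k\le16\mu_{j+1}$.

**Step 1: the envelope is nearly constant near the peak.** Let $Y_j=M_{\mu_{j+1}}(b_{t_j})$ for $0\le j\le J$. Comparison with $b_*$ gives $Y_0\le\bar E/n$.

For $j\ge1$, apply Theorem 2(a) from $t_{j-1}$ to $t_j$, with $\varrho=2^{j-1}\bar\rho$ and $\lambda=\mu_{j+1}/2$. Its error term is at most $160(j+1)^22^{-j}\bar E/n$. This is at most $e_j:=C_0(2/3)^j\bar E/n$ for an absolute $C_0$. Hence

$$0\le M_{\mu_{j+1}/2}(b_{t_j})-Y_j\le\Delta_j:=Y_{j-1}-Y_j+e_j .$$

Theorem 2(b), started at $t_j$ with $\mu=\mu_{j+1}$ and $\varrho=2^j\bar\rho$, now gives

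$$Y_j-M_\lambda(b_t)\lesssim\Delta_j+e_j\qquad\text{for }t_j\le t\le2H-t_j,\ \ 0<\lambda\le\mu_{j+1}. \tag{15}$$

Define

$$R_j=\sum_{k=j+1}^J\Delta_k=Y_j-Y_J+\sum_{k=j+1}^Je_k .$$

Taking $t=H$ and $\lambda=\mu_{J+1}$ in (15) yields $R_j\le C_1(R_{j-1}-R_j+e_j)$ for an absolute $C_1$. Equivalently,

$$R_j\le\frac{C_1}{C_1+1}(R_{j-1}+e_j).$$

Since $R_0\ge0$ and $Y_J\ge0$, both are $\lesssim\bar E/n$. Fix $\theta$ strictly between $\max\{2/3,\,C_1/(C_1+1)\}$ and $1$. The recursion gives $R_j\lesssim\theta^j\bar E/n$. The same bound follows for $\Delta_j$ and for $|Y_j-Y_J|$.

Now let $t$ have level $j$, and set $\ell_j=\varepsilon n/(j+1)^4$ and $\lambda=\ell_j/\rho_t$. Then $1/(2^{j-1}\bar\rho)\le\lambda\le\mu_{j+1}$. We claim that

$$|M_\lambda(b_t)-Y_J|\lesssim\theta^j\bar E/\ell_j .$$

For $j=0$, both terms are nonnegative and $\lesssim\bar E/\ell_0$, the first by comparison with $b_*$. For $j\ge1$, the lower bound on $M_\lambda(b_t)$ follows from (15). For the upper bound, Theorem 2(a) from $t_{j-1}$ to $t$ gives

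$$M_\lambda(b_t)\le Y_{j-1}+80\cdot2^{-j}\bar E/\ell_j.$$

This proves the claim. By Theorem 2(c),

$$|V_t-Y_J|\lesssim\ell_jK_t+\theta^j\bar E/\ell_j . \tag{16}$$

**Step 2: $K_t$ cannot grow much.** Fix $i\in[0,2H]$, and let $K^{\max}=\max_{i\le t\le2H}K_t$.

Within a stage with index $j$, the number $\gamma_t$ is constant, $|\gamma_t|\le1/n_j\le j^2/n$, and $\kappa_t\ge1/2$. Hence

$$\sum_{t=1}^{2H}\frac{\gamma_t^2}{4\kappa_t}\le\frac{J^3}{n}\le\frac14.$$

Sum (7) from $i+1$ to $t$, and sum the last term by parts after subtracting the constant $Y_J$ from $V$. The only values of $V-Y_J$ that remain are those at $i$, at $t$, and at junctions between stages. There are at most four such times of each level $j$. Each has a coefficient of magnitude at most $2(j+1)^2/n$. By (16),

$$\sum_{k=i+1}^t\gamma_k(V_k-V_{k-1})\lesssim\sum_{j=0}^J\frac{(j+1)^2}{n}\Big(\ell_jK^{\max}+\frac{\theta^j\bar E}{\ell_j}\Big)\lesssim\varepsilon K^{\max}+\frac{\bar E}{\varepsilon n^2}.$$

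Therefore, for an absolute $C_2$,

$$K^{\max}\le K_i+\Big(\frac14+C_2\varepsilon\Big)K^{\max}+\frac{C_2\bar E}{\varepsilon n^2}.$$

Fix $\varepsilon=\min\{1/2,\,1/(4C_2)\}$. We conclude that

$$K_t\lesssim K_i+\bar E/n^2\qquad\text{for }0\le i\le t\le2H . \tag{17}$$

The case $i=0$ is the first claimed bound.

**Step 3: $K_t$ is small at the peak.** We have $\rho_t\le2\rho_{t-1}$ and $\rho_{t-1}\|r_{t-1}\|\le2G$. Multiplying (6) by $\rho_t^2$ therefore gives

$$\rho_tK_t\le\rho_{t-1}K_{t-1}+16G^2 .$$

Since $\rho_H\ge n^3\bar\rho$ and $H\lesssim n$,

$$K_H\le\frac{\bar\rho K_0+16G^2H}{n^3\bar\rho}\lesssim\frac{\bar E}{n^2}.$$

Applying (17) with $i=H$ proves the bound for $t\ge H$.

**Step 4: the objective.** The sequence $\theta^j(j+1)^4$ is bounded, so (16) gives $V_t\lesssim\bar E/n+nK_t$. Also

$$G\|r_t\|\le\sqrt{\bar EK_t}\le\bar E/n+nK_t.$$

Now (14) and $h_t\ge-G\|r_t\|$ bound $|h_t|$. ∎

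**Proof of Theorem 3.** For $u=v=b_*$ and $y=y_*$, the left side of (10) is nonnegative. By (11), at any time during the first $k$ pulses of a run with bases $\bar\rho_1,\bar\rho_2,\dots$,

$$\|b_t-b_*\|^2\le D^2+8G^2\sum_{i=1}^k\bar\rho_i^{-2}. \tag{18}$$

For a single pulse, Lemma 1 thus applies with $\bar E=8E$. Since $T\le9n$, (8) follows. ∎

**Proof of Theorem 4.** Translate $a_t$ and $b_t$ so that $b_*=0$. The relations (3) and the inclusions in (5) are preserved by the substitution

$$(a_t,b_t,p_t,y_t,\rho_t,\phi,\psi)\ \mapsto\ \big(p_t,y_t,a_t,b_t,1/\rho_t,\phi^*(-\,\cdot),\psi^*\big),$$

where $\phi^*$ and $\psi^*$ are the convex conjugates. The substitution sends $(r_t,s_t)$ to $(\rho_ts_t,\rho_tr_t)$, so it leaves $K_t$ unchanged. Replace the conjugates by their finite interpolants, as in (4).

The new multipliers have norm at most $D$, and the new initial distance is at most $G$. The proof of Theorem 3 used only (3), (5) and these two bounds. It therefore applies with $(D,G,\rho)$ replaced by $(G,D,1/\rho)$, which leaves $E$ unchanged. We obtain $K_T\lesssim E/T^2$, and (18) gives $\|y_T\|\lesssim\sqrt{\rho E}$.

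Since $\rho_T=\rho$, we have $\|r_T\|+\|s_T\|\lesssim\sqrt{E/\rho}\,/\,T$. The KKT conditions and (9) give

$$-G\|r_T\|\le h_T\le\rho\|s_T\|\,(D+\|r_T\|)+\|y_T\|\,\|r_T\|,$$

and (8) follows. ∎

**Proof of Theorem 5.** The series $\sum_k\Lambda_k^{-2}$ converges, so (18) gives $\|b_t-b_*\|^2\lesssim E/\rho$ for all $t$. Lemma 1 thus applies to pulse $k$ with $\bar E\lesssim\Lambda_kE$.

For $k\ge2$, the last iteration of pulse $k-1$ has $K\lesssim\Lambda_kE/4^k$. Since $1\le\bar\rho_k/\bar\rho_{k-1}\le3$, (6) gives the same bound at the first iteration of pulse $k$. For $k=1$, this bound is the estimate $K_0\lesssim\bar E$ of the lemma. Hence, throughout pulse $k$,

$$K_t\lesssim\Lambda_kE/4^k,\qquad|h_t|\lesssim\Lambda_kE/2^k .$$

Finally, $2^{k-1}\le t\le18\cdot2^k$ and $\rho_t\ge\rho\Lambda_k$. The residual bounds follow from $\|r_t\|^2+\|s_t\|^2=K_t/\rho_t$ and $\rho_t\|s_t\|\le\sqrt{\rho_tK_t}$. ∎

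## D. Proof of Theorem 6

Here $a_t=x_t$ and $b_t=z_t$. Superscripts denote coordinates.

**Part (a).** Let $d=2T+2$ and $\delta=D/\sqrt d$. In $\mathbb R^d$, let $f$ be the indicator of

$$U=\{x:\ x^{(1)}=\delta,\ \ x^{(2i)}=x^{(2i+1)}\text{ for }i\le T\},$$

and let $g=G\operatorname{dist}(\cdot,W)$, where

$$W=\{z:\ z^{(2i-1)}=z^{(2i)}\text{ for }i\le T+1\}.$$

The solution is $z_*=\delta\mathbf 1$, with $y_*=0$ and $\mathrm{OPT}=0$. Start from $z_0=y_0=0$.

The $x$-update projects onto $U$. The $z$-update moves its argument toward its projection onto $W$. Each of these makes at most one further coordinate nonzero, so $x_T^{(d)}=0$. For $x\in U$, the Cauchy–Schwarz inequality gives

$$\operatorname{dist}(x,W)\ge\frac1{\sqrt d}\sum_i|x^{(2i-1)}-x^{(2i)}|\ge\frac{\|x-z_*\|_\infty}{\sqrt d}.$$

Hence $\mathrm{err}_T\ge GD/d$ and $\|x_T-z_*\|\le d\,\mathrm{err}_T/G$. By (9),

$$\mathrm{err}_T\le h_T+G\|r_T\|\le2G\|r_T\|+\rho_T\|s_T\|\,d\,\mathrm{err}_T/G .$$

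So either $\rho_T\|s_T\|\ge G/(2d)$ or $G\|r_T\|\ge GD/(4d)$. In both cases $\mathrm{res}_T\ge GD/(4d)$.

**Two lines.** Let $\omega=\arctan(1/\sqrt T)$, so that $\cos^{2T}\omega\ge1/e$. In $\mathbb R^2$, let $f$ be the indicator of the line spanned by $(\cos\omega,\sin\omega)$, and let $g$ be the indicator of the first axis. Starting from $z_0=(\beta_0,0)$ and $y_0=(0,\eta_0)$, the updates (2) give $z_t=(\beta_t,0)$ and $y_t=(0,\eta_t)$, where

$$\begin{pmatrix}\rho_t\beta_t\\\eta_t\end{pmatrix}=\cos\omega\begin{pmatrix}\cos\omega&-\sin\omega\\\sin\omega&\cos\omega\end{pmatrix}\begin{pmatrix}\rho_t\beta_{t-1}\\\eta_{t-1}\end{pmatrix}. \tag{19}$$

Moreover,

$$|x_t^{(2)}|=\|r_t\|=|\beta_t|/\sqrt T,\qquad\rho_t\|s_t\|=|\eta_t|/\sqrt T. \tag{20}$$

As long as $|\eta_t|\le G$, the same iterates are produced by the Lipschitz function $g(z)=G|z^{(2)}|$.

**Part (b).** The map (19) is invertible, so we may prescribe the state at time $T$. Put $\rho_0=\rho_1$, $N_t=\|(\rho_t\beta_t,\eta_t)\|$ and $\Gamma=\min\{G,\rho_1D\}$.

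If the penalties are nondecreasing, then $N_t\ge N_{t-1}\cos\omega$, so $N_t\le2N_T$ for all $t\le T$. Every final state with $N_T=\Gamma/2$ therefore has $|\eta_t|\le G$ throughout and $|\beta_0|\le D$. It thus arises from an instance in $\mathcal P$. Choosing $\beta_T=0$ gives $\mathrm{res}_T\ge D\Gamma/(2\sqrt T)$. Choosing $\eta_T=0$ gives $\mathrm{err}_T=G\Gamma/(2\rho_T\sqrt T)$.

If the penalties are nonincreasing, then in the same way $N_t/\rho_t\le2N_T/\rho_T$. The final state $(\beta_T,\eta_T)=(\Gamma/(2\rho_1),0)$ arises from an instance in $\mathcal P$. It gives $\mathrm{res}_T=\mathrm{err}_T=G\Gamma/(2\rho_1\sqrt T)$.

These two cases prove the bound on $\mathrm{res}_T$. They also show that

$$\sup_{\mathcal P}\mathrm{err}_T\ge\frac{G\Gamma}{2\max\{\rho_1,\rho_T\}\sqrt T}. \tag{21}$$

Next, let $S_T=\sum_{t\le T}1/\rho_t$. In one dimension, take $f(x)=D|x|/(2S_T)$, $g=0$, $z_0=D$ and $y_0=0$. Then $x_T=D/2$, so

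$$\sup_{\mathcal P}\mathrm{err}_T\ge\frac{D^2}{4S_T}. \tag{22}$$

Suppose that $\sup_{\mathcal P}\mathrm{err}_T=o(T^{-3/4})$. Then (21) gives $\rho_T/T^{1/4}\to\infty$. Hence $S_T=o(T^{3/4})$, which contradicts (22).

**Part (c).** Take the direct sum of two copies of the two-line problem with indicator functions, so that $z_*=y_*=0$. Start one copy at $(\beta_0,\eta_0)=(D,0)$ and the other at $(0,G)$. Form the $2\times2$ matrix whose columns are the two states $(\beta_t,\eta_t)$.

By (19), each iteration multiplies the determinant of this matrix by $\cos^2\omega$, whatever the penalty. At time $T$ the determinant is therefore at least $GD/e$, and so is the product of the two row norms. By (20),

$$\|r_T\|\cdot\rho_T\|s_T\|\ge\frac{GD}{eT}.$$

The arithmetic–geometric mean inequality gives $\mathrm{res}_T\ge2GD/\sqrt{eT}$. ∎
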